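# The Price of Order Preservation in Conformal Prediction for Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Flexible Prediction Sets (FPS) shrink conformal prediction sets by passing the sorted class probabilities through a learned increasing function before accumulating them. Existing guarantees compare the learned function with the best increasing function. We ask how good that best function is. For calibrated classifiers with $K$ classes and miscoverage $\alpha\le 1/5$, we prove that its worst-case ratio to the smallest valid expected set size lies between $\frac12+\frac14\sqrt{K-1}$ and $1+\frac14\sqrt K$. The lower bound covers all cumulative scores, including APS, RAPS and SAPS. The upper bound needs no learning: it is attained by the **floor** $t\mapsto\max(t,\lambda)$, which yields a new score without tuning parameters. We also determine the finite-sample price. With $n$ calibration points and $a=\lfloor\alpha(n+1)\rfloor$, the best worst-case ratio for a cumulative score has order $\min\{a,\sqrt{a\log(1+K/a)}\}$, and it converges to exactly $(a+1)^{a+1}/(a+2)^a$ as $K\to\infty$. The floor score attains both the order and the constant.

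## 1 Introduction

Conformal prediction turns any non-conformity score into label sets with guaranteed coverage (Vovk et al., 2005), so scores are judged largely by the size of their sets. When the predicted probabilities are correct, the smallest sets come from thresholding them, as in the Least Ambiguous set-valued Classifier (LAC; Sadinle et al., 2019). Many popular scores instead accumulate probabilities from the top of the ranking. Examples are Adaptive Prediction Sets (APS; Romano et al., 2020) and the variants RAPS (Angelopoulos et al., 2021) and SAPS (Huang et al., 2024).

FPS (Anonymous, n.d.) enlarges this family by accumulating $f(s_1)+f(s_2)+\cdots$, where $s_1\ge s_2\ge\cdots$ are the probabilities and $f$ is increasing. Its authors learn $f$ on a tuning set and bound its excess surrogate risk over the best increasing function. This leaves a basic question: *how far can the best order-preserving transformation be from the smallest valid sets, and which transformation keeps that distance smallest?*

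In this paper, we answer both parts. An example shows the obstruction. Take $K=1000$ and $\alpha=0.1$, and let every input have top probability $1-16/155\approx0.897$. On one input in 32, the remaining mass is spread evenly over 32 labels. On the others, it is spread evenly over all 999. Adding labels only on the rare inputs achieves the target coverage with average size 2. An increasing $f$, however, makes less probable labels cheaper to include, so it adds at least as many on the common inputs. Every valid FPS rule has average size above 17.

The best response is to stop making labels cheaper below some level $\lambda$, by taking $f(t)=\max(t,\lambda)$. We fix the threshold at 1 and let conformal calibration choose $\lambda$.

The paper makes three contributions:

- **The price of order preservation.** Theorem 2 determines the worst-case ratio between the best FPS rule and the optimum, with an additive gap below $0.61$ for every $K$.
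- **A near-minimax transformation without tuning.** The floored sets of Section 4 attain the upper bound. For large $K$, optimally tuned APS, RAPS and SAPS cannot match it (Proposition 1).
- **The finite-sample price.** Theorem 3 gives the exact dimension-free constant for every calibration size. Theorem 4 gives the order of the price for all $K$ and $n$ simultaneously.

## 2 Related work

**Size efficiency.** The closest work is the FPS paper, whose score and function class we adopt. Sadinle et al. (2019) prove the optimality of LAC. Angelopoulos et al. (2021) show that suitably tuned RAPS is no worse than top-$k$ sets. Lorieul et al. (2021) characterize when thresholding has lower error than top-$k$ prediction at equal mean size. Xi et al. (2024) and Dabah & Tirer (2024) analyze the effect of temperature on APS, and Dhillon et al. (2024) give the finite-sample expected size of a fixed score. We know of no earlier work that determines the worst-case ratio between optimized cumulative scores and LAC.

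**Ingredients.** The size of our sets, $\sum_k\min(1,s_k/\lambda)$, is a known quantity. It is the rescaled Bayes risk of class-selective rejection (Ha, 1997), and Zhang & Bates (2026) call its mean the conformal entropy. We use it as the number of top labels to report. Inclusion probabilities of the form $\min(1,s_k/\lambda)$ are standard in weighted sampling (Duffield et al., 2007). Deriving a score from nested sets follows Gupta et al. (2022). The inequality behind Theorem 3 is a variant of Hardy's inequality (Hardy et al., 1952), with the power function replaced by a Beta distribution function.

## 3 Preliminaries

**Calibrated classifiers.** Let $Y\in\{1,\dots,K\}$ with $K\ge2$, and let $\hat\pi(x)$ be a predicted probability vector. Write $s_1\ge\dots\ge s_K$ for its sorted entries, with ties broken by label index.

**Assumption 1 (Calibration).** *For every $y$, $\mathbb P(Y=y\mid\hat\pi(X))=\hat\pi_y(X)$.*

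This holds, for instance, when $\hat\pi$ is the true conditional distribution. Any law on sorted probability vectors defines a calibrated distribution: take $X=\hat\pi(X)=s$ and draw $Y$ from $s$.

A *rule* is a label set depending on $\hat\pi(x)$ and on independent randomness. If it contains the label of rank $k$ with conditional probability $\phi_k$, its *size* is $\mathbb E\sum_k\phi_k$ and its *error* is $\mathbb E\sum_ks_k(1-\phi_k)$. Let $S^*(b)$ be the least size among rules with error at most $b$. It is attained by LAC, which includes the labels above a probability threshold and uses one coin flip to decide on those at the threshold.

**Cumulative scores.** Let $u$ be uniform on $(0,1)$. The FPS score of the label of rank $k$ is

$$E_f=f(s_1)+\dots+f(s_{k-1})+u\,f(s_k),\tag{1}$$

where $f$ belongs to the class $\mathcal F$ of strictly increasing $C^1$ functions with $f(0)=0$. A threshold $\tau$ selects the labels with score at most $\tau$.

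More generally, call a score *cumulative* if at rank $k$ it equals $h_k(s_1,\dots,s_k,u)$, where $h_k$ is measurable and nondecreasing in $(s_1,\dots,s_k)$ for the coordinatewise order. Besides FPS, this includes:

- APS, which is (1) with $f(t)=t$;
- RAPS, which adds $\lambda_{\rm reg}(k-k_{\rm reg})_+$ to APS, and FPS applied on top of RAPS;
- SAPS, with score $us_1$ at rank 1 and $s_1+\lambda_{\rm reg}(k-2+u)$ at later ranks;
- randomized top-$k$, with score $k-1+u$.

Let $S_{\rm FPS}(b)$ and $S_{\rm cum}(b)$ be the infimal sizes at error at most $b$, over all thresholds and all FPS scores or all cumulative scores, respectively.

**Split conformal prediction.** Given $n$ i.i.d. calibration points, put $a=\lfloor\alpha(n+1)\rfloor$ and assume $a\ge1$. The threshold is the $(n+1-a)$-th smallest calibration score. The error of the resulting rule, as a function of the calibration data, is stochastically at most

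$$B\sim\mathrm{Beta}(a,n+1-a).$$

It has exactly this law when the score of the true label is atomless, or when ties are broken at random (Vovk, 2012).

For a size curve $S$, write $\bar S=\mathbb E\,S(B)$. Every score then has expected size at least $\bar S^*$, and conformal LAC attains this value. Every cumulative score has expected size at least $\bar S_{\rm cum}$, even if it was learned on an independent tuning set.

**The price.** With suprema over calibrated distributions on $K$ classes, define

$$\rho(K,\alpha)=\sup\frac{S_{\rm FPS}(\alpha)}{S^*(\alpha)},\qquad \rho_n(K,\alpha)=\sup\ \inf_{E\text{ cumulative}}\frac{\text{expected split conformal size of }E}{\bar S^*}.$$

In both definitions, the score may be chosen with full knowledge of the distribution.

## 4 Floored Prediction Sets

**Set size.** For $\lambda>0$, define

$$f_\lambda(t)=\max(t,\lambda),\qquad \ell_\lambda(s)=\sum_{k=1}^K\min(1,s_k/\lambda).$$

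The *floored set* consists of the ranks $k$ with $k-1+u\le\ell_\lambda(s)$. Its conditional expected size is $\ell_\lambda(s)$. Theorem 1 shows that it is the set obtained from (1) with $f=f_\lambda$ and $\tau=1$.

**Non-conformity score.** Floored sets grow as $\lambda$ decreases. The label of rank $k$ enters when $1/\lambda$ reaches

$$E_{\rm floor}=\max_{0\le j<k}\ \frac{k-1+u-j}{1-s_1-\dots-s_j},\tag{2}$$

where division by zero gives $+\infty$. This score is cumulative and takes $O(K)$ operations after sorting.

**Algorithm 1** Floored Prediction Sets

> **Input:** calibration data $\{(x_i,y_i)\}_{i=1}^n$, level $\alpha$, test input $x$.
>
> 1. Compute the score (2) of each calibration pair, with independent randomizers.
> 2. Let $\tau$ be the $(n+1-a)$-th smallest score. If $\tau=\infty$, return all labels.
> 3. Set $\ell=\sum_k\min\{1,\tau s_k(x)\}$ and draw $u$ uniformly from $(0,1)$.
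>
> **Output:** the labels whose rank $k$ satisfies $k-1+u\le\ell$.

**Remark.** *The price comes from requiring $f$ to increase. The decreasing function $f(t)=\mathbb 1\{t<t_0\}$ with $\tau=0$ turns (1) into the threshold rule $\{k:s_k\ge t_0\}$.*

## 5 Comparison with baselines

We compare worst cases analytically. Each baseline may choose its threshold and hyperparameters with knowledge of the distribution, subject to error at most $\alpha$.

**Proposition 1 (Optimally tuned baselines).** *Let $0<\alpha\le1/5$. For each method below, there is a calibrated distribution on which its size divided by $S^*(\alpha)$ is at least:*

1. *$\alpha K$, for APS with any temperature;*
2. *$\frac12\sqrt{(1-\alpha)(K-1)}$, for RAPS with any $\lambda_{\rm reg}\ge0$ and $k_{\rm reg}$;*
3. *$\sqrt{(K-1)/(72\alpha)}$, for SAPS and top-$k$, provided $K-1\ge1/(2\alpha)$.*

Table 1 sets these bounds beside Theorem 2. For large $K$, the worst case of RAPS exceeds that of the floor by a factor of at least $2\sqrt{1-\alpha}-o(1)$.

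Table 1: Proved bounds on the worst-case size ratio for $K=1000$.

| Method | $\alpha=0.05$ | $\alpha=0.10$ |
|---|---|---|
| APS, best temperature | $\ge50$ | $\ge100$ |
| RAPS, best parameters | $\ge15.40$ | $\ge14.99$ |
| SAPS or top-$k$, best parameters | $\ge16.65$ | $\ge11.77$ |
| Best cumulative score | $\ge8.40$ | $\ge8.40$ |
| Floored sets | $\le\mathbf{8.91}$ | $\le\mathbf{8.91}$ |

## 6 Theoretical results

Theorem 1 relates floored sets to FPS, Theorem 2 gives the population price, and Theorems 3 and 4 treat finite samples. All proofs are in Appendix A.

**Theorem 1 (Representation and coverage).** *For every $\lambda>0$, rank $k$ and $u\in(0,1)$,*

$$E_{f_\lambda}\le1\iff k-1+u\le\ell_\lambda(s)\iff E_{\rm floor}\le1/\lambda.$$

*Algorithm 1 has coverage at least $1-\alpha$ for every distribution. Under Assumption 1, each $b\in(0,1)$ is the error of the floored set for exactly one $\lambda$. If $S_{\rm floor}(b)$ denotes its size, then Algorithm 1 has expected size $\bar S_{\rm floor}$, and*

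$$S^*(b)\le S_{\rm cum}(b)\le S_{\rm FPS}(b)\le S_{\rm floor}(b).$$

The last inequality holds although $f_\lambda\notin\mathcal F$, because floored sets are limits of FPS sets.

**Theorem 2 (Price of order preservation).** *Let $0<\alpha\le1/5$. Every calibrated distribution satisfies $S_{\rm floor}(\alpha)\le(1+\frac14\sqrt K)S^*(\alpha)$. Some calibrated distribution satisfies $S_{\rm cum}(\alpha)\ge(\frac12+\frac14\sqrt{K-1})S^*(\alpha)$. Consequently,*

$$\frac12+\frac{\sqrt{K-1}}4\ \le\ \rho(K,\alpha)\ \le\ 1+\frac{\sqrt K}4.$$

Thus optimizing over all of $\mathcal F$ improves on the worst-case ratio of the floor by less than $0.61$. The ratio is smaller when the optimal sets are large, or when some slack in the error is allowed.

**Lemma 1 (Further size bounds).** *Under Assumption 1, for all $b\in(0,1)$ and $\varepsilon>0$,*

$$S_{\rm floor}(b)\le\frac{S^*(b)+\sqrt{KS^*(b)}}2,\qquad S_{\rm floor}(b)\le\Big(1+\frac1{4\varepsilon}\Big)S^*\Big(\frac b{1+\varepsilon}\Big).$$

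The second bound is free of $K$. A finite calibration sample makes the realized error fluctuate for every method, including LAC, and this fluctuation has a similar effect.

**Theorem 3 (Exact dimension-free constant).** *Let $\alpha\in(0,1)$ and $a\ge1$. For every $K$ and every calibrated distribution,*

$$\bar S_{\rm floor}\le C_a\,\bar S^*,\qquad C_a=\frac{(a+1)^{a+1}}{(a+2)^a}.$$

*Moreover, $\lim_{K\to\infty}\rho_n(K,\alpha)=C_a$.*

For example, $C_1=4/3$ and $C_2=27/16$, while $C_a\sim a/e$ as $a\to\infty$. The last theorem connects this regime to that of Theorem 2.

**Theorem 4 (Price at every sample size).** *Let $0<\alpha\le1/5$, $a\ge1$, and*

$$R=\min\Big\{a,\ \sqrt{a\log(1+K/a)}\Big\}.$$

*Every calibrated distribution satisfies $\bar S_{\rm floor}\le28R\,\bar S^*$, and*

$$R/72\le\rho_n(K,\alpha)\le28R.$$

The price therefore has order $a$ until $a$ reaches $\log K$, and it saturates at order $\sqrt K$ once $a$ reaches $K$. It grows with the calibration sample because the benchmark $\bar S^*$ also depends on $n$.

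## 7 Conclusion and Future Work

An order-preserving transformation can reduce the worst-case inefficiency of APS from order $K$ to about $\sqrt K/4$, and no further. Flooring the probabilities achieves this without a tuning set. In finite samples, the floor score has the optimal worst-case order among cumulative scores and the optimal dimension-free constant.

Our results concern worst-case size, and the upper bounds assume calibration. We have not studied benchmark performance or conditional coverage. Algorithm 1 also calibrates $\lambda$ at a fixed threshold, whereas FPS calibrates the threshold at a fixed $f$. The finite-sample lower bounds apply to both procedures, but whether a fixed $f$ can match them remains open.

## References

A. N. Angelopoulos, S. Bates, M. I. Jordan, and J. Malik. Uncertainty sets for image classifiers using conformal prediction. *ICLR*, 2021.

Anonymous. Efficient conformal prediction with order-preserving predictions for classifiers. Manuscript under double-blind review, n.d.

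M. Bagnoli and T. Bergstrom. Log-concave probability and its applications. *Economic Theory*, 26, 2005.

L. Dabah and T. Tirer. On temperature scaling and conformal prediction of deep classifiers. arXiv:2402.05806, 2024.

G. S. Dhillon, G. Deligiannidis, and T. Rainforth. On the expected size of conformal prediction sets. *AISTATS*, 2024.

N. Duffield, C. Lund, and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *Journal of the ACM*, 54(6), 2007.

C. Gupta, A. K. Kuchibhotla, and A. Ramdas. Nested conformal prediction and quantile out-of-bag ensemble methods. *Pattern Recognition*, 127, 2022.

T. M. Ha. The optimum class-selective rejection rule. *IEEE TPAMI*, 19(6), 1997.

G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, second edition, 1952.

J. Huang, H. Xi, L. Zhang, H. Yao, Y. Qiu, and H. Wei. Conformal prediction for deep classifier via label ranking. *ICML*, 2024.

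R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34(1), 1980.

T. Lorieul, A. Joly, and D. Shasha. Classification under ambiguity: When is average-K better than top-K? arXiv:2112.08851, 2021.

Y. Romano, M. Sesia, and E. Candès. Classification with valid and adaptive coverage. *NeurIPS*, 2020.

M. Sadinle, J. Lei, and L. Wasserman. Least ambiguous set-valued classifiers with bounded error levels. *JASA*, 114(525), 2019.

V. Vovk. Conditional validity of inductive conformal predictors. *ACML*, 2012.

V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

H. Xi, J. Huang, K. Liu, L. Feng, and H. Wei. Does confidence calibration improve conformal prediction? arXiv:2402.04344, 2024.

K. Zhang and S. Bates. Conformal prediction sets quantify information gain: A theoretical perspective. arXiv:2610.08785, 2026.

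## Appendix A: Proofs

Throughout, $N=K-1$.

### A.1 Auxiliary facts

**Tail mass.** For $z\in[0,K]$, let $T(z)=\sum_ks_k\min\{1,(k-z)_+\}$. This is the conditional error of the set $\{k:k-1+u\le z\}$. The function $T$ is convex, with $T(0)=1$ and $T(K)=0$, and it decreases strictly while positive. Since $s$ is sorted,

$$T(z)\le\sum_ks_k(1-\phi_k)\quad\text{whenever }\phi\in[0,1]^K\text{ and }\sum_k\phi_k\le z.\tag{3}$$

Bounding $\min(1,s_k/\lambda)$ by $1$ for $k\le j$ and by $s_k/\lambda$ for $k>j$ gives

$$\ell_\lambda(s)=\min_{j\in\{0,\dots,K\}}\{j+T(j)/\lambda\},\tag{4}$$

with the minimum attained at $d=\#\{k:s_k\ge\lambda\}$.

**The optimal size.** Under Assumption 1, put $V=1/\hat\pi_Y(X)\in[1,\infty)$ and $G(v)=\mathbb P(V>v)$. For any rule $\mathcal C$,

$$\int_0^\infty\mathbb P(V>v,\ Y\in\mathcal C)\,dv=\mathbb E[V\mathbb 1\{Y\in\mathcal C\}]=\mathbb E\sum_{k:\,s_k>0}\phi_k.$$

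In particular $\int G\le K$. If the error is at most $b\in(0,1)$, the integrand is at least $(G(v)-b)_+$. Equality holds for LAC, which includes no label of probability zero. Hence

$$S^*(b)=\int_0^\infty(G-b)_+\ \ge1-b.\tag{5}$$

Let $\Phi$ be the distribution function of $B$, and let $\Psi(x)=\int_0^x\Phi=\mathbb E(x-B)_+$. Averaging (5) gives $\bar S^*=\int_0^\infty\Psi(G)$. We also use

$$H(c)=\mathbb E(1-c/V)_+=\int_0^1G(c/t)\,dt=c\int_c^\infty\frac{G(v)}{v^2}\,dv\qquad(c>0),$$

with $H(0)=1$. This function is nonincreasing, tends to zero, and satisfies $H\le G$.

**Lemma 2 (Flat vectors).**

*(i) Let $0<r\le1/2$, and let $M$ be random in $\{1,\dots,N\}$. Suppose $s=(1-r,r/M,\dots,r/M,0,\dots,0)$, with $M$ copies of $r/M$. Then*

$$S_{\rm cum}(b)\ge1+\frac{1-b/r}{\mathbb E[1/M]}.$$

*(ii) Suppose $s$ is uniform on its first $M$ coordinates, with $M$ random in $\{1,\dots,K\}$. Then $V=M$ and*

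$$S_{\rm cum}(b)\ge\int_0^\infty G\,\mathbb 1\{H>b\}.$$

*Proof.* Fix a cumulative score and a threshold with error at most $b$. Let $z_m$ be the expected number of included labels of positive probability when $M=m$. The size is at least $\mathbb Ez_M$.

Suppose $m\le m'$. In both families, the vector for $m'$ is positive and coordinatewise no larger on the support of the vector for $m$. For each $u$, every rank in that support which is included for $m$ is therefore included for $m'$. So $z_m$ is nondecreasing.

(i) Since $1-r\ge r/m$, the coverage given $M=m$ is

$$(1-r)\phi_1+\frac rm(z_m-\phi_1)\le1-r+\frac rm(z_m-1).$$

A nondecreasing and a nonincreasing function of $M$ have nonpositive covariance. Hence

$$1-b/r\le\mathbb E[(z_M-1)/M]\le\mathbb E[z_M-1]\,\mathbb E[1/M].$$

(ii) Since $0\le z_m\le m$, we can choose $c\ge0$ with $\mathbb E\min(M,c)=\mathbb Ez_M$. Put $\delta_m=z_m-\min(m,c)$. If $\delta_m>0$, then $z_m>c$, so $\delta_{m'}>0$ for all $m'\ge m$.

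Let $m_0$ be the first index with $\delta_m>0$, or $K$ if there is none. Then $\delta_m(1/m-1/m_0)\le0$ for all $m$. Since $\mathbb E\delta_M=0$, we get $\mathbb E[\delta_M/M]\le0$, and thus

$$H(c)=1-\mathbb E[\min(M,c)/M]\le1-\mathbb E[z_M/M]\le b.$$

It follows that $\{H>b\}\subseteq[0,c)$. Finally, $\mathbb Ez_M=\int_0^cG$. □

### A.2 Proof of Theorem 1

*Proof.* **Step 1 (Equivalence).** Put $z=k-1+u$. The score $E_{f_\lambda}$ extends to a continuous, strictly increasing function of $z\in[0,K]$. By (4), its value at $z=\ell_\lambda$ is $1-T(d)+\lambda(\ell_\lambda-d)=1$. This proves the first equivalence.

Also by (4), $z\le\ell_\lambda$ holds exactly when $z-j\le T(j)/\lambda$ for all $j$. The conditions with $j\ge k$ are automatic, and the others say $E_{\rm floor}\le1/\lambda$. Algorithm 1 is therefore split conformal prediction with the score (2), and its coverage is at least $1-\mathbb EB\ge1-\alpha$.

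**Step 2 (Error and size).** Assume calibration and write $c=1/\lambda$. Let $\mathrm{err}(c)=\mathbb E\,T(\ell_\lambda)$. Applying (3) with $\phi_k=\min(1,cs_k)$ gives $\mathrm{err}(c)\le H(c)$. The size is $\mathbb E\ell_\lambda=\mathbb E\min(V,c)=\int_0^cG$.

The function $\mathrm{err}$ is continuous, with limits $1$ at zero and $0$ at infinity. If $T(\ell_\lambda)>0$, then some $s_k$ lies in $(0,\lambda)$, so increasing $c$ strictly increases $\ell_\lambda$. Thus $\mathrm{err}$ decreases strictly while positive, and $\mathrm{err}(c_b)=b$ has a unique solution $c_b$.

Since $\mathrm{err}$ is the survival function of the true label's score, that score is atomless. The expected size of Algorithm 1 is therefore $\bar S_{\rm floor}$. Moreover, $c<c_b$ implies $H(c)>b$, so

$$S_{\rm floor}(b)\le\int_0^\infty G\,\mathbb 1\{H>b\},\qquad\bar S_{\rm floor}\le\int_0^\infty G\,\Phi(H).\tag{6}$$

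**Step 3 (Approximation within $\mathcal F$).** Only the last inequality in the theorem needs proof. Take $c>c_b$ and $\lambda=1/c$. For integers $j\ge2$, the functions

$$g_j(t)=(1-e^{-jt})(t^j+\lambda^j)^{1/j}$$

belong to $\mathcal F$ and converge to $f_\lambda(t)$ for each $t>0$.

Fix $\tau<1$. At a label of positive probability, $E_{g_j}\to E_{f_\lambda}$, and the limit equals $\tau$ for at most one $u$. At a label of probability zero, both $\lim_jE_{g_j}$ and $E_{f_\lambda}$ are at least $1$. By dominated convergence, the size and error of $(g_j,\tau)$ tend to those of $(f_\lambda,\tau)$.

As $\tau\uparrow1$, these tend to $\int_0^cG$ and $\mathrm{err}(c)<b$. Hence $S_{\rm FPS}(b)\le\int_0^cG$. Now let $c\downarrow c_b$. □

### A.3 Proof of Theorem 2

*Proof.* **Step 1 (Two inequalities for one input).** Fix $\lambda$, and write $\ell=\ell_\lambda(s)$ and $q_k=\min(1,s_k/\lambda)$. Note that $s_k(1-q_k)=\lambda q_k(1-q_k)\le\lambda/4$. For $m\in\{0,\dots,K\}$, applying (3) with $\phi_k=q_k\mathbb 1\{k\le m\}$ gives

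$$T(\ell)\le T(m)+\lambda m/4.\tag{7}$$

If $m\le\ell$, convexity of $T$ with $T(K)=0$, followed by (4), gives

$$T(m)-T(\ell)\ge\frac{(\ell-m)T(m)}K\ge\frac{\lambda(\ell-m)^2}K.\tag{8}$$

**Step 2 (Upper bound).** Choose $\lambda$ with $\mathbb ET(\ell)=\alpha$. Let $m$ be the random number of labels in the LAC set, so that $\mathbb Em=S^*(\alpha)$ and $\mathbb ET(m)=\alpha$.

If $\lambda>1/\sqrt K$, then (4) gives $\mathbb E\ell\le S^*(\alpha)+\alpha\sqrt K$. This suffices, because $\alpha\le(1-\alpha)/4\le S^*(\alpha)/4$.

If $\lambda\le1/\sqrt K$, we claim that

$$\ell-m+\frac{\sqrt K}\lambda\big(T(\ell)-T(m)\big)\le\frac{\sqrt K}4\,m.$$

There are three cases.

- If $m>\ell$, the claim follows from (7).
- If $1\le m\le\ell$, then by (8) the left side is at most $(\ell-m)-(\ell-m)^2/\sqrt K\le\sqrt K/4$.
- If $m=0$, the first inequality in (8) bounds the left side by $\ell\,(1-1/(\lambda\sqrt K))\le0$.

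On taking expectations, the tail terms cancel and the upper bound follows.

**Step 3 (Lower bound).** The claim is trivial for $K=2$. Otherwise, set $m=\lceil\sqrt N\rceil$, $w=1/m\le1/2$ and $r=\alpha/(1-w)\le2/5$. In Lemma 2(i), let $M=m$ with probability $w$ and $M=N$ otherwise.

Reporting the whole support in the first case and the top label in the second has error $r(1-w)=\alpha$ and size $1+wm=2$. So $S^*(\alpha)\le2$, whereas

$$S_{\rm cum}(\alpha)\ge1+\frac w{w/m+(1-w)/N}=1+\frac1{1/m+(m-1)/N}\ge1+\frac{\sqrt N}2.\qquad\square$$

### A.4 Proof of Lemma 1

*Proof.* Let the floored set have error $b$, and let $\phi$ describe LAC at error $b$. Using $s_k\ge\lambda q_k$ and (3),

$$\lambda\,\mathbb E\sum_kq_k(1-\phi_k)\le b\le\lambda\,\mathbb E\sum_kq_k(1-q_k).$$

Thus $\mathbb E\sum_kq_k^2\le\mathbb E\sum_kq_k\phi_k$, which rearranges to

$$\mathbb E\sum_k(q_k-\phi_k/2)^2\le\tfrac14\mathbb E\sum_k\phi_k^2\le\tfrac14S^*(b).$$

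Cauchy–Schwarz gives $S_{\rm floor}(b)-S^*(b)/2\le\frac12\sqrt{KS^*(b)}$.

For the second bound, let $m$ be the number of labels in the LAC set at error $b'=b/(1+\varepsilon)$. Taking expectations in (7) gives $\varepsilon b'\le\lambda S^*(b')/4$. Taking expectations in (4) gives $S_{\rm floor}(b)\le S^*(b')+b'/\lambda$. Together these prove the claim. □

### A.5 Proof of Theorem 3

*Proof.* Put $\theta=(a+1)/(a+2)$, so that $C_a=(a+1)\theta^a$. Bernoulli's inequality gives $\theta^a\ge2/(a+2)$, so $C_a\ge1$.

**Step 1 (Reduction to a truncated power).** Represent $B$ as the $a$-th smallest of $n$ independent uniform variables. Let $Z$ be the next smallest, with $Z=1$ if $a=n$. Given $Z$, the variable $B/Z$ is the maximum of $a$ independent uniforms. With $\Phi_0(y)=\min(1,y)^a$ and $\Psi_0(y)=\int_0^y\Phi_0$, this gives

$$\Phi(x)=\mathbb E\,\Phi_0(x/Z),\qquad\Psi(x)=\mathbb E[Z\,\Psi_0(x/Z)].$$

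By (6), it suffices to prove, for each $z>0$ and with $g=G/z$ and $h=H/z$, that

$$\int_0^\infty g\,\Phi_0(h)\le C_a\int_0^\infty\Psi_0(g).\tag{9}$$

**Step 2 (Integration by parts).** The function $h$ is locally absolutely continuous and satisfies $c\,h'(c)=h(c)-g(c)$ almost everywhere. It is bounded, nonincreasing and integrable, so $c\,h(c)\to0$ at zero and at infinity. Let $\xi$ be $C^1$ and Lipschitz with $\xi(0)=0$. Integrating the derivative of $c\,\xi(h(c))$ gives

$$\int(g-h)\,\xi'(h)=\int\xi(h).\tag{10}$$

Put $y=h/\theta$. Taking $\xi=\Psi_0$ shows that the left side of (9) equals $\int A(y)$, where

$$A(y)=\theta y\,\Phi_0(\theta y)+\Psi_0(\theta y).$$

By convexity of $\Psi_0$,

$$\Psi_0(g)\ge\Psi_0(y)+(g-h)\Phi_0(y)-(1-\theta)y\,\Phi_0(y).$$

Integrate, and apply (10) with $\xi(x)=\theta\Psi_0(x/\theta)$. The right side of (9) is then at least $\int D(y)$, where

$$D(y)=C_a\big[(1+\theta)\Psi_0(y)-(1-\theta)y\,\Phi_0(y)\big].$$

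**Step 3 (The pointwise inequality $A\le D$).** Direct substitution gives $A(y)=\theta^ay^{a+1}$ on $[0,1/\theta]$, after which $A$ is affine with slope $2\theta$. It also gives $D(y)=\theta^ay^{a+1}$ on $[0,1]$, after which $D$ is affine with slope $2\theta C_a\ge2\theta$.

Since $A$ is convex on $[1,1/\theta]$, it suffices to check $y=1/\theta$. There $A=1/\theta$ and $D=\theta^a(1+2\theta)$. With $t=a+1$, the required inequality is

$$(1+1/t)^t\le2+\frac{t-1}{t+1}.$$

For $t=2$, it reads $9/4\le7/3$. For $t\ge3$, the binomial theorem bounds the left side by $2+(1-1/t)(e-2)$, and $e-2<3/4\le t/(t+1)$. This proves (9).

**Step 4 (Sharpness).** Fix $n$ and $a$, and put $\gamma=1/(a+1)$ and $\kappa=\binom na$. As $x\downarrow0$, we have $\Phi(x)\sim\kappa x^a$ and $\Psi(x)\sim\kappa x^{a+1}/(a+1)$. In Lemma 2(ii), take $\mathbb P(M\ge m)=m^{-\gamma}$ for $1\le m\le K$. As $K\to\infty$,

$$\bar S^*=\sum_{m=1}^K\Psi(m^{-\gamma})\sim\frac\kappa{a+1}\log K.$$

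Fix $\delta\in(0,1/2)$. For $1/\delta\le v<K$, we have $G(v)\ge((1+\delta)v)^{-\gamma}$. Since $\int_0^1t^\gamma dt=\theta$, every $c\in[1/\delta,\delta K]$ satisfies

$$H(c)\ge\int_\delta^1G(c/t)\,dt\ge(\theta-\delta)((1+\delta)c)^{-\gamma}.$$

Lemma 2(ii) now yields

$$\bar S_{\rm cum}\ge\int_{1/\delta}^{\delta K}G\,\Phi(H)\ge(1-o(1))\,\frac{\kappa(\theta-\delta)^a}{1+\delta}\log K.$$

Letting $K\to\infty$ and then $\delta\downarrow0$ gives $\liminf_K\rho_n(K,\alpha)\ge C_a$. The floor score is cumulative, so Steps 1–3 give $\rho_n(K,\alpha)\le C_a$. □

### A.6 Proof of Theorem 4

*Proof.* The hypotheses give $a\le n/4$, $\mathbb EB\le1/5$ and $\bar S^*\ge4/5$. Recall that $\Phi(t)=\mathbb P(\mathrm{Bin}(n,t)\ge a)$. The density $\Phi'(t)\propto t^{a-1}(1-t)^{n-a}$ satisfies

$$(t\Phi'(t))'=\omega(t)\Phi'(t),\qquad\omega(t)=\frac{a-nt}{1-t},\tag{11}$$

and $\omega$ is decreasing. Put $R_0=\sqrt{a\log(1+K/a)}$.

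**Step 1 (Upper bound).** Theorem 3 gives $\bar S_{\rm floor}\le2a\bar S^*$, so it remains to bound the ratio by $28R_0$. Lemma 1 and $S^*\le K$ give $S_{\rm floor}\le\sqrt{KS^*}$. If $K\le a$, then $R_0^2\ge K\log2$, and

$$\bar S_{\rm floor}\le\sqrt{K\bar S^*}\le\sqrt{5K/4}\,\bar S^*\le2R_0\bar S^*.$$

Suppose now that $K>a$, and put $\Delta=\sqrt{12}\,R_0$. Then $R_0^2\ge a\log2$ and $\Delta^2\ge2a$. If $\Delta\ge a$, the bound $2a\le2\Delta$ suffices. Otherwise, set

$$t_0=(a-\Delta)/n,\qquad x_0=e^{1/\Delta}t_0,\qquad\eta=\Delta/(2a)<1/2.$$

We have $nx_0\le a\exp(1/\Delta-\Delta/a)\le ae^{-\eta}$. The exponential Markov inequality gives

$$\Phi(x_0)\le\exp\{nx_0(e^\eta-1)-a\eta\}\le\exp\{-a(e^{-\eta}-1+\eta)\}\le e^{-a\eta^2/3}\le a/K.$$

By Cauchy–Schwarz,

$$\mathbb E[S_{\rm floor}(B);B\le x_0]\le\sqrt{K\bar S^*\Phi(x_0)}\le\sqrt{5a/4}\,\bar S^*.\tag{12}$$

For the remaining part, put $B'=e^{-1/\Delta}B$. By (11), on $(t_0,1)$ the density of $B'$ is at most $e^{\omega(t_0)/\Delta}\le e^{4/3}$ times that of $B$. On the event $x_0<B<x$, we have $B'>t_0$ and $x-B'\ge(1-e^{-1/\Delta})x\ge x/(2\Delta)$. Hence

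$$x\,\mathbb P(x_0<B<x)\le2\Delta\,\mathbb E[(x-B')_+;B'>t_0]\le2e^{4/3}\Delta\,\Psi(x).$$

Using (6) and $H\le G$,

$$\mathbb E[S_{\rm floor}(B);B>x_0]\le\int_0^\infty G(v)\,\mathbb P(x_0<B<G(v))\,dv\le2e^{4/3}\Delta\,\bar S^*.\tag{13}$$

The sum of (12) and (13) is at most $(1.35+26.3)R_0\bar S^*\le28R_0\bar S^*$.

**Step 2 (Choice of a level).** If $K\le3$, then $R\le\sqrt3$ and the lower bound is trivial. Assume $N\ge3$, and define

$$Q(r)=r\Phi(r)/\Psi(r)\ge1.$$

As $r\downarrow0$, $N\Psi(r)/r\to0$. At $r=1/2$, we have $\Psi(r)/r\ge1-2\mathbb EB\ge3/5$, so $N\Psi(r)/r\ge9/5>5/3\ge Q(r)$. By continuity, we can fix $r\in(0,1/2)$ such that, with $Q=Q(r)$,

$$N\Psi(r)/r=Q,\qquad\text{and hence}\qquad Q^2=N\Phi(r).\tag{14}$$

**Step 3 (The hard distribution).** Let $U$ be uniform on $(0,1)$. In Lemma 2(i), take

$$M=M(U)=\min\big\{N,\ \lceil(N/Q)e^{QU/2}\rceil\big\}.$$

Then $\mathbb E[1/M]\le1/N+(Q/N)\,\mathbb Ee^{-QU/2}\le3/N$. Therefore

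$$\bar S_{\rm cum}\ge\frac N3\,\mathbb E(1-B/r)_+=\frac Q3.$$

At level $b$, consider the rule that reports the whole support when $U\le1-b/r$, and only the top label otherwise. The rule can sample $U$ given $M$, and its error is at most $b$. Averaging its size over $b=B$ gives

$$\bar S^*\le1+\int_0^1M(t)\,\Phi(r(1-t))\,dt\le2+\frac NQ\int_0^1e^{Qt/2}\,\Phi(r(1-t))\,dt.$$

The Beta density is log-concave, and integration from the left endpoint preserves log-concavity (Bagnoli & Bergstrom, 2005). So $\Psi$ is log-concave, and the tangent to $\log\Psi$ at $r$ gives $\Psi(r(1-t))\le\Psi(r)e^{-Qt}$. Integrating by parts, the last integral equals

$$\frac{\Psi(r)}r+\frac Q{2r}\int_0^1e^{Qt/2}\,\Psi(r(1-t))\,dt\le\frac{2\Psi(r)}r=\frac{2Q}N.$$

Thus $\bar S^*\le4$, and $\rho_n(K,\alpha)\ge Q/12$.

**Step 4 (Lower bound on $Q$).** We show that $Q\ge R/6$, and may assume $Q\le a/2$. Integration by parts and (11) give

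$$r\Phi(r)-\Psi(r)=\mathbb E[B;B<r]=\mathbb E[(r-B)_+\,\omega(B)]\ge\omega(r)\Psi(r).$$

So $Q\ge\omega(r)$. Since $\omega(r)\ge a-nr$ whenever $nr\le a$, it follows that $r\ge p_0:=(a-Q)/n$.

Put $p_1=a/n$. An integer mean of a binomial law is also its median (Kaas & Buhrman, 1980), so $\Phi(p_1)\ge1/2$. Applying Cauchy–Schwarz to the likelihood ratio of $\mathrm{Bin}(n,p_1)$ with respect to $\mathrm{Bin}(n,p_0)$ gives

$$\frac14\le\Phi(p_1)^2\le\Phi(p_0)\Big(1+\frac{(p_1-p_0)^2}{p_0(1-p_0)}\Big)^n\le\Phi(r)\,e^{3Q^2/a}.$$

The last inequality uses $np_0\ge a/2$ and $1-p_0\ge3/4$.

Write $x=Q^2/a$. By (14), $xe^{3x}\ge N/(4a)\ge K/(8a)$. Since $e^{4x}\ge1+xe^{3x}$,

$$x\ge\tfrac14\log\big(1+K/(8a)\big)\ge\tfrac1{32}\log(1+K/a).$$

Hence $Q\ge R_0/6\ge R/6$, and $\rho_n(K,\alpha)\ge R/72$. □

### A.7 Proof of Proposition 1

*Proof.* **Step 1 (APS).** Let $s=(1,0,\dots,0)$ with probability $1-\alpha$, and let $s$ be uniform otherwise. Then $S^*(\alpha)=1-\alpha$. Temperature scaling leaves both vectors unchanged. APS with threshold $\tau\in[0,1]$ has coverage $\tau$, so validity requires $\tau\ge1-\alpha$. The uniform inputs alone then contribute size at least $\alpha(1-\alpha)K$.

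**Step 2 (RAPS).** Put $x=\sqrt{(1-\alpha)N}$. The claim is trivial if $x\le2$, so assume $x>2$, which implies $N\ge5$. Set $k=\lceil x\rceil$, $w=(k-1)/N<1/2$ and $r=\alpha/(1-w)$.

With probability $1-w$, let $s=(1-r,r/N,\dots,r/N)$. With probability $w$, let $s$ consist of as many entries $(1-\alpha)/k$ as fit in total mass one, followed by the remainder and zeros. This second vector has support size $\lceil k/(1-\alpha)\rceil\le K$.

Both vectors have $s_1+\dots+s_k=1-\alpha$. Put $\tau_0=1-\alpha+\lambda_{\rm reg}(k-k_{\rm reg})_+$. A threshold below $\tau_0$ excludes all ranks beyond $k$ and sometimes excludes rank $k$, so its error exceeds $\alpha$. A threshold at least $\tau_0$ includes the top $k$ labels. Thus valid RAPS has size at least $k$.

Reporting the top label on the first vector and the whole support on the second has error $\alpha$. Hence

$$S^*(\alpha)\le1+\frac{wk}{1-\alpha}=1+\frac{k(k-1)}{x^2}\le\frac{2k}x,$$

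and the ratio is at least $x/2$.

**Step 3 (SAPS and top-$k$).** Put $m=\lfloor\sqrt{N/(2\alpha)}\rfloor$, so that $2\le m\le N$. Use the vectors of Lemma 2(i) with $r=1/2$. Let $M=N$ with probability $2\alpha$, $M=m$ with probability $1/m$, and $M=1$ otherwise. Reporting the top label in the first case and the whole support in the others shows that $S^*(\alpha)\le3$.

Since $s_1$ is constant, the inclusion probabilities $\phi_k$ of either baseline do not depend on $M$. With $j=\sum_{k\ge2}\phi_k$, validity requires

$$\alpha\Big(1-\frac jN\Big)+\frac1{2m}\Big(1-\frac jm\Big)\le\alpha.$$

As $\alpha/N\le1/(2m^2)$, this gives $j\ge m/2$. For both scores, $j>0$ forces $\phi_1=1$. The size is therefore at least $1+m/2\ge\frac12\sqrt{N/(2\alpha)}$, and dividing by 3 gives the claim. □
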